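# The Cost of Unknown Additive Components for Dependent Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask whether a component of an additive regression model can be estimated as well as if the other components were known, when the errors are serially dependent. The inputs form a Markov chain with transition density bounded above and below, may enter at several lags, and are independent of the errors. The errors are Gaussian, with a known spectral density that is doubling and has an integrable negative power. For Hölder components of known and possibly different smoothness, we find the minimax integrated risk of each component up to a constant factor. It is a diagonal entry of the solution of one matrix equation. An explicit estimator attains it, and does not need the transition density if that density is smooth enough. When the reciprocal of the spectral density is integrable, the unknown components do not affect the rate. Otherwise they can cost a power of the sample size, even for 1-dependent errors. If no input series is used twice, the roughest component fixes the effective sample size of all the others. If a series is used at several lags, even a smoother component can be costly. Closed forms are given for differenced and seasonally differenced errors.

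Keywords: Additive models; Distributed lags; Doubling weights; Markov inputs; Minimax risk; Oracle property.

## 1. Introduction

Let $X_t=(X_{1,t},\ldots,X_{A,t})$ be a stationary process made up of $A$ series, with $X_{a,t}\in[0,1]^{r_a}$. We consider the additive model

$$Y_t=\mu+\sum_{k=1}^q g_k(X_{a_k,\,t-\ell_k})+e_t,\qquad t=1,\ldots,n. \tag{1.1}$$

The pairs $(a_k,\ell_k)$ are distinct, with $\ell_k\ge0$. The errors are stationary, have spectral density $f$, and are independent of the inputs. The component $g_k$ has Hölder smoothness $s_k$, and we write

$$\alpha_k=s_k/r_{a_k},\qquad \gamma_k=2\alpha_k/(2\alpha_k+1).$$

Under white noise, the usual rate for the squared error of $g_k$ is $n^{-\gamma_k}$. The following cases should be kept in mind.

a) With two series and no lags, (1.1) has the form studied by Cai and Fan (2000): a low-dimensional component of interest and a nuisance component of any dimension.

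b) With several lags of one series, (1.1) is a nonlinear distributed lag model, in which successive regressor vectors overlap.

c) The spectral density may vanish. Let $\{\nu_t\}$ be independent noise. A flow measured by differencing noisy readings of a stock has error $\nu_t-\nu_{t-1}$, and the $l$-step forecast error of a random walk is $\nu_{t+1}+\cdots+\nu_{t+l}$. Both errors are finitely dependent, hence α-mixing.

Cai and Fan extended the average regression surface estimator of Fan, Härdle and Mammen (1998) to α-mixing data. With a suitable weight and constant conditional variance, it has the asymptotic bias and variance of an ideal estimator, namely the local linear smoother of someone who knows the other components. The optimality of that smoother, however, is a theorem about independent data. With dependent errors, knowing the other components has a second use: it helps one to recover the neighbouring errors and to interpolate the current error from them. So we ask whether the *best* estimator without this knowledge is as good as the *best* estimator with it.

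For independent data the answer is yes under mild conditions; see Horowitz, Klemelä and Mammen (2006), and Wahl (2014) for nuisance components much rougher than the target. For time series, Wang and Yang (2007) again compare with an oracle kernel smoother. Xiao, Linton, Carroll and Mammen (2003) and Linton and Mammen (2008) use neighbouring residuals to reduce the variance by a constant factor. Yang (2001) showed, under a condition on the error covariance, that the minimax rate under random design is the worse of the rate for independent errors and the rate for estimating a mean. Kulik and Raimondo (2009), and Benhaddou and Liu (2022) for additive models, treat long memory. For antipersistent errors under random design, Kulik and Lorek (2011) find that kernel smoothing keeps its ordinary rate. In all this work, the benchmark for the shape of a component is $n^{-\gamma_k}$.

Our aim is to find the minimax risk of every component, and of every linear combination of components of one series, up to a constant factor. We do so for Markov inputs with transition density bounded above and below, and for Gaussian errors with a known spectral density satisfying Assumption **(3)** of Section 5. The answer to the question above turns out to be negative. Take $e_t=\nu_t-\nu_{t-1}$, $q=2$, $s_1=s_2=2$, and let $g_1$ be a function of a scalar series. Its minimax risk is as follows.

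| The component $g_2$ is | Risk for $g_1$ |
|---|---|
| known | $n^{-4/3}$ |
| an unknown function of another series, of dimension $r_2$ | $n^{-\frac45\cdot\frac{r_2+4}{r_2+2}}$ |
| an unknown function of another lag of the same series | $n^{-4/5}$ |

Under white noise all three entries are $n^{-4/5}$. The second line shows that the dimension of the nuisance component, which averaging was designed to remove from the rate, has come back.

Several ideas are borrowed. That differenced noise permits unusually accurate recovery from random linear measurements is known in quantization theory (Güntürk et al. (2013)). Our matrix equation is modelled on the effective interference equation of Tse and Hanly (1999). The estimator works in stages of doubling size, as in Krieg (2019). The lower bound uses the universality theorem of Brailovskaya and van Handel (2024).

Section 2 describes the equation and the estimator, and Section 3 states the general theorem. Section 4 solves the equation for additive and distributed lag models. The conditions and proofs are in Section 5, with three lemmas proved in the Appendix.

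## 2. Averaging the Filtered Residuals

An integral without limits is taken over the circle with respect to $d\omega/2\pi$, and $\mathrm{Cov}(e_0,e_t)=\int e^{it\omega}f$. We write $[F]_n(\omega)$ for the mean of $F$ over $[\omega-1/n,\omega+1/n]$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors; for matrices they refer to the semidefinite order $\preceq$. Put

$$L=\max\ell_k,\quad r=\textstyle\sum_a r_a,\quad \alpha_*=\min\alpha_k,\quad \gamma_*=\min\gamma_k,\quad \gamma=\max\gamma_k .$$

Components are determined only up to constants. We therefore measure errors by $\|h\|_0^2$, the variance of $h$ under Lebesgue measure.

The indices $k$ fall into blocks according to their series $a_k$. A vector $c\in\Re^q$ is *admissible* if it is supported in one block, so that $c^Tg=\sum c_kg_k$ is a function on one cube. The unit vectors are denoted by $\mathbf e_k$. For positive semidefinite, block diagonal $R$ define

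$$H(\omega)_{jk}=1\{a_j=a_k\}\cos(\ell_j-\ell_k)\omega,\qquad \rho_R=\mathrm{tr}(RH),\qquad J_n(R)=\int\frac{H}{[f+\rho_R]_n}. \tag{2.1}$$

For admissible $b$ we have $b^THb=|P_b|^2$, where $P_b(\omega)=\sum b_ke^{i\ell_k\omega}$. For positive definite $M$ define

$$\Lambda(x)=\mathrm{diag}(x^{2\alpha_k+1}),\qquad Q(x)=(\Lambda(x)+M)^{-1},\qquad \Psi(M)=\int_0^\infty Q(x)\,dx. \tag{2.2}$$

The central object is the solution $R_n$ of

$$R=\Psi\big(nJ_n(R)\big). \tag{2.3}$$

To motivate it, suppose that the errors made in the components have covariance matrix $R$. They enter the residuals as extra noise with spectral density about $\rho_R$, which fills in the zeros of $f$. The information left for each Fourier coefficient of $g$ is $nJ_n(R)$, and $\Psi$ converts that information into risk.

**Selection of sites.** Let $p$ be the transition density of $\{X_t\}$, with $\kappa\le p\le1/\kappa$. Let $\hat p=p$ if $p$ is known. Otherwise let $\hat p$ be the pilot estimate of Section 5, computed from the first half of the inputs and truncated to $[\kappa,1/\kappa]$.

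Draw independent labels $\zeta_t$, uniform on $\{0,\ldots,A\}$, and call the site $(a,t)$ a candidate if $\zeta_t=a$ and $\zeta_{t-1}=0$. Distinct candidates are at least two time units apart. Let $\hat p_{a,t}$ be the density proportional to $\hat p(X_{t-1},X_t)\hat p(X_t,X_{t+1})$ as a function of $X_{a,t}$. It lies in $[\kappa^4,\kappa^{-4}]$. Accept the candidates independently, with probabilities $\kappa^4/\hat p_{a,t}(X_{a,t})$. This is a randomized form of the density ratio that appears when a regression surface is averaged.

**One stage.** A stage of size $m>L$ uses $5m$ consecutive times and the residuals $\hat e_t=Y_t-\sum_k\hat g_k(X_{a_k,t-\ell_k})$ of the current estimate. Choose an even trigonometric polynomial $\tau$ of degree at most $m$ with $\tau\asymp1/[f+\rho_{R_m}]_m$. Fix a series $a$, and restrict all vectors and matrices to its block. Define the filter

$$w(u)=\Big(\int\tau H\Big)^{-1}\Big(\int\tau(\omega)\cos(\ell_k-u)\omega\Big)_{k}. \tag{2.4}$$

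Then $w(\ell_k)=\mathbf e_k$, and $w(u)=0$ unless $-m\le u\le m+L$. Let $\mathcal A$ be the set of times $t$ in the middle fifth for which $(a,t)$ is accepted. For $t\in\mathcal A$ form the vector

$$\widetilde Y_t=\hat g(X_{a,t})+\sum_u w(u)\,\hat e_{t+u}. \tag{2.5}$$

Let $\mathcal V_i$, $i\ge0$, be the piecewise polynomials of degree $\max_k\lceil s_k\rceil$ on the $z_i=2^{ir_a}$ dyadic cubes, and let $\mathcal V_{-1}$ be the constants. Let $\Pi_i$ be the least squares projection on $\mathcal V_i$ at the points $X_{a,t}$, $t\in\mathcal A$. With a constant $B\ge1$, take $M=mJ_m(R_m)/B$ in (2.2). The new estimate is

$$\hat g'=\sum_{i=0}^{i^*}Q(z_i)M\,(\Pi_i-\Pi_{i-1})\widetilde Y, \tag{2.6}$$

where $i^*$ is the first $i$ with $\Lambda(z_i)\succeq mJ_m(R_m)$.

Formula (2.6) is used on the event $\Omega$ that $|\mathcal A|\ge m\kappa^8/\{2(A+1)^2\}$ and that

$$\tfrac12\|h\|^2\le\|h\|_{\mathcal A}^2\le2\|h\|^2\qquad\text{for all }h\in\mathcal V_{i^*}. \tag{2.7}$$

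Here $\|\cdot\|$ and $\|\cdot\|_{\mathcal A}$ are the Lebesgue and the empirical $L^2$ norms. Off $\Omega$ we put $\hat g'=0$.

**The estimator.** Start from $\hat g=0$. Run stages of sizes $m_0,2m_0,4m_0,\ldots$, not exceeding $n/20$, on successive stretches of the second half of the sample. Replace the result by zero if some $\|\hat g_k\|_0$ exceeds $n^{C_0}$. The constants $m_0$, $B$ and $C_0$ are taken sufficiently large.

## 3. Main Results

For fixed $p$ and $f$ and admissible $c$, let

$$\mathcal R_n(c)=\inf_{\hat h}\ \sup_{\mu,\,g}\ E\|\hat h-c^Tg\|_0^2 .$$

The infimum is over all estimators based on $Y_1,\ldots,Y_n$ and $X_{1-L},\ldots,X_n$, and the supremum is over the class in Assumption **(4)**. The risk of $g_k$ is $\mathcal R_n(\mathbf e_k)$. The *oracle risk* $\mathcal R_n^o(k)$ is the corresponding quantity when all $g_j$, $j\ne k$, are known.

**Theorem 1** Under Assumptions **(1)**–**(4)**, equation (2.3) has a unique positive definite, block diagonal solution $R_n$. For all large $n$ and all admissible $c$,

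$$\mathcal R_n(c)\asymp c^TR_n\,c. \tag{3.1}$$

The estimator of Section 2 attains this order for all $c$ at once. Under Assumption **(5)** it does so without knowledge of $p$. The constants depend only on the lags, the dimensions, and the constants in the assumptions.

**Remark 1.** The lower bound holds for each individual $p$, and (2.3) does not involve $p$. Thus serial and cross-sectional dependence of the inputs have no effect on the rate, whereas the pattern of lags does. The upper bound uses only the second moments of the errors, and holds whenever their spectral density is at most $f$. Since the constants are uniform, the theorem also covers near zeros, such as $f+\sigma_n^2$ with $\sigma_n\to0$.

**Remark 2.** We do not obtain sharp constants or adaptation to $f$ and the $s_k$. Independence of inputs and errors excludes autoregressions. There is no conflict with the limit theorems of Cai and Fan (2000), whose ideal estimator makes no use of the error correlation.

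## 4. Applications to Additive and Distributed Lag Models

For $0<\gamma'<1$, let $N_n(\gamma')$ be the unique positive solution of

$$N=n\int\frac1{[f]_n+N^{-\gamma'}}. \tag{4.1}$$

**Theorem 2** Under Assumptions **(1)**–**(4)**, $\mathcal R_n^o(k)\asymp N_n(\gamma_k)^{-\gamma_k}$, and the following hold.

(i) If $1/f$ is integrable, then $\mathcal R_n(\mathbf e_k)\asymp\mathcal R_n^o(k)\asymp n^{-\gamma_k}$ for every pattern of lags.

(ii) If no two components share a series, then $\mathcal R_n(\mathbf e_k)\asymp N_n(\gamma_*)^{-\gamma_k}$.

(iii) Suppose that $f\asymp\prod_j|e^{i\omega}-e^{i\omega_j}|^{2d_j}$, a finite product over distinct points with all $d_j>-1/2$ and $d=\max d_j>1/2$. Then

$$N_n\big(2\alpha/(2\alpha+1)\big)\asymp n^{d(2\alpha+1)/(\alpha+d)}. \tag{4.2}$$

In the situation of (ii), $g_k$ can then be estimated at the oracle rate if and only if $\alpha_k=\alpha_*$.

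Part (iii) covers both errors of example c), with $d=1$ (for $l\ge2$).

Now allow a series to enter at several lags. Suppose that $f\asymp|1-e^{iS\omega}|^{2d}$, with a period $S\ge1$ and $d>1/2$. Call $j$ and $k$ *linked* if $a_j=a_k$ and $\ell_j\equiv\ell_k \pmod S$. Let $m_j$ be the number of indices $i\ne j$ that are linked to $j$ and have $\alpha_i\le\alpha_j$. With $\delta=n^{-\alpha_*/(\alpha_*+d)}$, put

$$N^{(m)}=n\int_\delta^1u^{2m-2d}\,du\asymp\begin{cases}n\,\delta^{2m+1-2d},&m<d-1/2,\\ n\log n,&m=d-1/2,\\ n,&m>d-1/2.\end{cases}$$

**Theorem 3** Under Assumptions **(1)**–**(4)**, for such $f$,

$$\mathcal R_n(\mathbf e_k)\asymp\max\big\{(N^{(m_j)})^{-\gamma_j}:\ j\text{ is linked to }k\text{ and }\alpha_j\ge\alpha_k\big\}, \tag{4.3}$$

where $j=k$ is included. The oracle risk is of order $n^{-2d\alpha_k/(\alpha_k+d)}$.

**Remark 3.** The roughest component of the whole model sets $\delta$. Each linked component that is at least as rough then uses up one order of the zero. Smoother linked components matter too. For $d=S=1$ and two lags of a scalar series with $s_1=2<s_2$, the risk of $g_1$ is of order $n^{-\gamma_2}$. This exceeds $n^{-1}$ however large $s_2$ is, while the oracle risk is of order $n^{-4/3}$.

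## 5. Conditions and Proofs

Assumptions:

**(1)** $\{X_t\}$ is a stationary Markov chain on $[0,1]^r$ whose transition density satisfies $\kappa\le p\le1/\kappa$ for a known $\kappa>0$.

**(2)** $\{e_t\}$ is a centred stationary Gaussian process, independent of $\{X_t\}$, with known spectral density $f$.

**(3)** $f$ is doubling: its integral over any arc is at least a fixed fraction of its integral over the concentric arc of twice the length. Also $\int f+\int f^{-\epsilon}<\infty$ for some $\epsilon\in(0,1]$.

**(4)** $\mu$ is arbitrary, and $g_k$ lies in the unit Hölder ball of known order $s_k>0$. That is, its derivatives of order less than $s_k$ are bounded by one, and those of order $\lceil s_k\rceil-1$ are Hölder with exponent $s_k-\lceil s_k\rceil+1$ and constant one.

**(5)** (Needed only if $p$ is unknown.) $p$ lies in a fixed Hölder ball of known order $s_0>2r\max_k\alpha_k$.

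**Remark 4.** Assumption **(3)** holds for every finite product $\prod|e^{i\omega}-e^{i\omega_j}|^{2d_j}$ with $d_j>-1/2$, and for every function comparable to one. It therefore includes stationary ARMA, fractional and seasonal models, invertible or not.

Below, $C$ is a generic constant and $\eta>0$ is a sufficiently small one. We first record three facts.

*Variances.* By Assumption **(1)**, the stationary density lies in $[\kappa,1/\kappa]$ and the chain is geometrically φ-mixing. Its maximal correlations are thus summable, and

$$\mathrm{Var}\Big\{\sum_{a,t}h_{a,t}(X_{a,t})\Big\}\lesssim\sum_{a,t}\|h_{a,t}\|_0^2. \tag{5.1}$$

Moreover, given the inputs up to any time, the law of the later inputs has density at most $\kappa^{-2}$ with respect to their stationary law.

*Doubling.* The supremum of a nonnegative trigonometric polynomial of degree $L$ over a doubled arc is at most $C(L)$ times its mean over the arc. Hence $F=f+\rho_R$ is doubling, uniformly in $R$. It follows that $[F]_m\asymp[F]_n$ for $m\asymp n$, and that

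$$[F]_m(\omega)\lesssim(1+m|\omega-\omega'|)^C[F]_m(\omega').$$

So a Jackson mean of $1/[F]_m$ of sufficiently high fixed order provides the polynomial $\tau$ of Section 2. We also use the theorem of Mastroianni and Totik (2000), in the form given by Erdélyi (1999, Theorem 2.1). It states that

$$\int|T|^2F\asymp\int|T|^2[F]_m \tag{5.2}$$

for trigonometric polynomials $T$ of degree $O(m)$, with constants depending on $F$ only through its doubling constant.

*Selection.* Regard $\hat p$ as fixed, and let $\varepsilon=\|\hat p-p\|_\infty$. Given the labels and the inputs at all non-candidate sites, the candidate values are independent, by the Markov property. Their densities $p_{a,t}$ satisfy $|p_{a,t}/\hat p_{a,t}-1|\lesssim\varepsilon$. Each is accepted with probability at least $\kappa^8$, and with probability exactly $\kappa^4$ if $\hat p=p$. Consequently:

(S) Condition on the labels, the acceptance indicators, the errors, and all inputs except those at some of the accepted sites. Then the remaining inputs are independent, with densities uniformly within $C\varepsilon$ of one.

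**Lemma 1** Write $\mathcal T_n(R)=\Psi(nJ_n(R))$.

(a) $\Psi$ is decreasing, and $\Psi(M/B)\preceq B^\gamma\Psi(M)$ for $B\ge1$. The map $\mathcal T_n$ has a unique fixed point $R_n$, and $\mathcal T_n(R)\asymp R$ implies $R\asymp R_n$. In particular, $R_m\asymp R_n$ for $m\asymp n$.

(b) Let $n$ be large and $M=nJ_n(R_n)$. Then $M\gtrsim nI$ and $n^{-C}I\preceq R_n\preceq I$. There are numbers $n^{1-\gamma}\lesssim x_1\le\cdots\le x_q\lesssim n^{1-\eta}$ such that

$$M\preceq\Lambda(x_q),\qquad M^{-1}\preceq2R_n/x_1,\qquad R_n\asymp\sum_{i=1}^qx_iQ(x_i).$$

**Lemma 2** Let $U_t$, $t\in\mathcal A$, be $N$ independent points of $[0,1]^{r_a}$ with densities within $\varepsilon'\le1/4$ of one. Let each $\xi_t$ be a constant plus a sum of square integrable functions of the single variables $U_u$, $u\ne t$. If $\Omega'$ is the event (2.7) for these points, then for $i\le i^*$,

$$E\,1_{\Omega'}\|(\Pi_i-\Pi_{-1})\xi\|_{\mathcal A}^2\lesssim\Big(\frac{z_i}N+\varepsilon'^2\Big)\frac1N\sum_tE\xi_t^2 .$$

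**Proof of Theorem 1:**

*Upper bound.* Suppose first that $\hat p$ is fixed and $\varepsilon^2\le n^{-\gamma-\eta}$. At the start of a stage of size $m$, let $\Delta=g-\hat g$. Let $\mathcal E$ be the block diagonal matrix with $c^T\mathcal Ec=E\|c^T\Delta\|_0^2$ for admissible $c$. We prove by induction that

$$\mathcal E\preceq BR_m. \tag{5.3}$$

Fix a series $a$. Up to an additive constant that does not depend on $t$,

$$\sum_uw(u)\hat e_{t+u}=\sum_uw(u)e_{t+u}+\sum_{a',u}h_{a',u}(X_{a',t+u}),\qquad h_{a',u}=\sum_{k:\,a_k=a'}w(u+\ell_k)\Delta_k,$$

and we may centre each $h_{a',u}$ under the stationary law. Since $w(\ell_k)=\mathbf e_k$, the term with $(a',u)=(a,0)$ is the error vector of block $a$, up to a constant. Hence

$$\widetilde Y_t=g(X_{a,t})+\text{const}+\xi_t,$$

where $\xi_t$ is the sum of the remaining terms. In particular, $\xi_t$ is additive in the inputs of the current stretch and does not involve $X_{a,t}$.

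Let $\widehat w(\omega)=\sum_u w(u)e^{iu\omega}$, so that $\widehat w=(\int\tau H)^{-1}(e^{i\ell_k\omega})_k\,\tau$. Let $F=f+\rho_{R_m}$. The function $\Delta$ depends only on earlier inputs, the errors and the auxiliary randomization. We condition on these, and use (5.1) together with the density bound $\kappa^{-2}$. Parseval's identity, (5.3) and (5.2) then give, for every $b$ in the block,

$$E(b^T\xi_t)^2\lesssim\int|b^T\widehat w|^2(f+\rho_{\mathcal E})\lesssim B\int|b^T\widehat w|^2[F]_m\asymp B\,b^T\Big(\int\tau H\Big)^{-1}b\asymp m\,b^TM^{-1}b. \tag{5.4}$$

Write $Q_i=Q(z_i)$ and $\Lambda_i=\Lambda(z_i)$. By Taylor's theorem, $g_k$ is within $Cz_i^{-\alpha_k}$ of $\mathcal V_i$ in the supremum norm. Therefore

$$\|b^T(\Pi_i-\Pi_{i-1})g\|_{\mathcal A}^2\lesssim z_i\,b^T\Lambda_i^{-1}b.$$

The ranges of the projections $\Pi_i-\Pi_{i-1}$ are orthogonal in the empirical norm, so we may bound the error of $c^T\hat g'$ level by level.

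At level $i$, the shrinkage error corresponds to $b=\Lambda_iQ_ic$. Its square is at most $Cz_i\,c^TQ_i\Lambda_iQ_ic$. The noise corresponds to $b=MQ_ic$. By (S), Lemma 2 and (5.4), its mean square on $\Omega$ is at most $C(z_i+m\varepsilon^2)\,c^TQ_iMQ_ic$.

The squared approximation error beyond level $i^*$ is at most $Cz_{i^*}c^T\Lambda_{i^*}^{-1}c\le2Cz_{i^*}c^TQ_{i^*}c$, in the supremum norm as well. Thus (2.7), applied to the difference between $\hat g'$ and a uniform approximant of $g$, transfers these bounds to $\|\cdot\|_0$. Since $Q_i(\Lambda_i+M)Q_i=Q_i$ and $Q_iMQ_i\preceq M^{-1}$, we get

$$E\,1_\Omega\|c^T(\hat g'-g)\|_0^2\lesssim\sum_iz_i\,c^TQ_ic+\varepsilon^2m\log m\;c^TM^{-1}c. \tag{5.5}$$

Because $Q$ is decreasing, $\sum z_iQ_i\preceq2\Psi(M)\preceq2B^\gamma R_m$. By Lemma 1(b), $M^{-1}\lesssim Bm^{\gamma-1}R_m$ and $z_{i^*}\lesssim m^{1-\eta}$. Hoeffding's inequality for $|\mathcal A|$, and Bernstein's inequality for the Gram matrix in each cube, show that $P(\Omega^c)$ decreases faster than any power of $m$. As $R_m\succeq m^{-C}I$, the event $\Omega^c$ contributes at most $Cc^TR_mc$. The new error matrix therefore satisfies

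$$\mathcal E'\preceq C\big(B^\gamma+Bm^{-\eta}\log m\big)R_{2m},$$

with $C$ independent of $B$.

Choose $m_0$ so large that $Cm^{-\eta}\log m\le1/2$ for $m\ge m_0$. Then choose $B$ so that $CB^\gamma\le B/2$ and $qI\preceq BR_{m_0}$. This proves (5.3) at every stage. The last stage has $m\asymp n$, so the final error matrix is $\lesssim R_n$. The truncation at $n^{C_0}$ acts with probability $O(n^{-2C_0})$, which is negligible for large $C_0$.

Under Assumption **(5)**, the densities of $X_t$ and $(X_t,X_{t+1})$ are Hölder of order $s_0$. Estimate them from the first half of the inputs by projection on piecewise polynomials of degree $\lceil s_0\rceil$, on cubes of side about $n^{-1/(2s_0+2r)}$. Let $\hat p$ be the truncated ratio. By Bernstein's inequality for uniformly ergodic chains (Paulin (2015)),

$$\varepsilon\lesssim n^{-s_0/(2s_0+2r)}\log n,$$

except on an event whose probability decreases faster than any power of $n$. The condition on $s_0$ says that $s_0/(s_0+r)>\gamma$, so $\varepsilon^2\le n^{-\gamma-\eta}$. Conditioning on the first half of the inputs costs at most a factor $\kappa^{-2}$. The exceptional event is negligible because of the truncation.

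*Lower bound.* Now let $M=nJ_n(R_n)$, and take $x_1,\ldots,x_q$ from Lemma 1(b). Put

$$D_i=x_iQ(x_i),\qquad D=\sum D_i\asymp R_n,\qquad K_i=\lceil\beta x_i\rceil,$$

where $\beta$ is a large constant. Implied constants do not depend on $\beta$ until $\beta$ is fixed.

Cut each cube $[0,1]^{r_a}$ into $q$ equal slabs. In the $i$th slab place $K_i$ disjoint cubes of volume $\asymp1/K_i$, indexed by $\nu\in\mathcal N_i$. Let $\varphi_{a,\nu}$ be a rescaled copy of a fixed smooth bump in cube $\nu$, with zero integral and unit $L^2$ norm. Take

$$g_k=\sum_i\sum_{\nu\in\mathcal N_i}K_i^{-1/2}(D_i^{1/2}\vartheta_\nu)_k\,\varphi_{a_k,\nu},\qquad \vartheta_\nu\in[-\delta_0,\delta_0]^q .$$

Since $(D_i)_{kk}\le x_i^{-2\alpha_k}$, Assumption **(4)** holds if $\delta_0=\delta_0(\beta)\le1$ is small. Choose $\mu$ so that $EY_t=0$. Give the coordinates of $\vartheta$ independent priors with density $\delta_0^{-1}\cos^2(\pi u/2\delta_0)$.

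Let $\Sigma$ be the covariance matrix of the errors. Let $E_t$ be the $n\times q$ matrix with entries $(E_t)_{uj}=1\{u=t+\ell_j\}$, for $1-L\le t\le n$. Define

$$V=\Sigma+\sum_tE_tDE_t^T,\qquad \Sigma_0=V^{-1/2}\Sigma V^{-1/2},\qquad y_{ikt}=V^{-1/2}E_tD_i^{1/2}\mathbf e_k .$$

Then

$$\Sigma_0+\sum_{i,k,t}y_{ikt}y_{ikt}^T=I. \tag{5.6}$$

Given the inputs, $V^{-1/2}Y$ is $N(Z\vartheta,\Sigma_0)$, where $Z$ has the columns

$$Z_{\nu k}=K_i^{-1/2}\sum_t\{\varphi_{a_k,\nu}(X_{a_k,t})-E\varphi_{a_k,\nu}(X_{a_k,t})\}\,y_{ikt},\qquad\nu\in\mathcal N_i .$$

For $v\in\Re^n$ let $\widehat v(\omega)=\sum v_ue^{iu\omega}$, and put $F=f+\rho_{R_n}$. By Parseval's identity and (5.2),

$$v^TVv=\int|\widehat v|^2(f+\rho_D)\asymp\int|\widehat v|^2[F]_n .$$

For admissible $b$, the Cauchy–Schwarz inequality gives

$$|v^TE_tb|^2\le\Big(\int|\widehat v||P_b|\Big)^2\lesssim(v^TVv)\,b^TJ_n(R_n)b.$$

Using $\mathrm{tr}\{Q(x_i)M\}\le q$, and then (5.1), we obtain

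$$\sum_k|y_{ikt}|^2\lesssim\mathrm{tr}\{D_iJ_n(R_n)\}\lesssim x_i/n\lesssim n^{-\eta},\qquad E|Z_{\nu k}|^2\lesssim1/\beta. \tag{5.7}$$

The next lemma makes precise the sense in which unresolved coefficients act as noise.

**Lemma 3** Let $G=\Sigma_0+ZZ^T$ and $\theta=\kappa^4/(A+1)^2$. If $\beta$ is a sufficiently large constant, then $P\{G\succeq(\theta/10)I\}\ge1/2$ for all large $n$.

We apply the multivariate van Trees inequality (Gill and Levit (1995)) conditionally on the inputs. It bounds the Bayes mean squared error matrix of any estimator of $\vartheta$ from below by the inverse of the sum of the sample and prior information matrices. That inverse is

$$\big(Z^T\Sigma_0^{-1}Z+\pi^2\delta_0^{-2}I\big)^{-1}\succeq(\delta_0/\pi)^2\big(I+Z^T\Sigma_0^{-1}Z\big)^{-1}=(\delta_0/\pi)^2\big(I-Z^TG^{-1}Z\big).$$

On the event of Lemma 3, the diagonal block of $I-Z^TG^{-1}Z$ belonging to $\vartheta_\nu$ is at least $(1-10\theta^{-1}\sum_k|Z_{\nu k}|^2)I$. Off that event it is positive semidefinite. By (5.7), its expectation is at least $(1/2-C/\beta)I\succeq I/4$ for large $\beta$.

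For $c$ in block $a$, the coefficient of $c^Tg$ on $\varphi_{a,\nu}$ is $K_i^{-1/2}c^TD_i^{1/2}\vartheta_\nu$. The bumps are orthonormal and orthogonal to constants, so Bessel's inequality yields

$$\mathcal R_n(c)\ge\frac{\delta_0^2}{4\pi^2}\sum_i\sum_{\nu\in\mathcal N_i}K_i^{-1}c^TD_ic=\frac{\delta_0^2}{4\pi^2}\,c^TDc\gtrsim c^TR_nc .\qquad\blacksquare$$

**Proof of Theorem 2:**

Note that $\Psi(NI)=\mathrm{diag}(C_kN^{-\gamma_k})$ for constants $C_k$.

If $1/f$ is integrable, Jensen's inequality gives $J_n(R_n)\preceq q(\int1/f)I$. With Lemma 1(b) this shows that $nJ_n(R_n)\asymp nI$. The same holds in the oracle model, which is (1.1) with $q=1$. This proves (i).

Equation (4.1) has a unique root, because its right side divided by $N$ decreases strictly from $\infty$ to $0$. The root exceeds one for large $n$. If no two components share a series, then $H=I$. Let $N=N_n(\gamma_*)$ and $R=\mathrm{diag}(N^{-\gamma_k})$. Then $\rho_R\asymp N^{-\gamma_*}$, so $nJ_n(R)\asymp NI$ and $\mathcal T_n(R)\asymp R$. Lemma 1(a) gives (ii), and the case $q=1$ gives the oracle risk.

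For (iii), let $\delta=n^{-\alpha/(\alpha+d)}$, which exceeds $1/n$. Since $[f]_n\asymp\prod(|e^{i\omega}-e^{i\omega_j}|+1/n)^{2d_j}$, we have

$$n\int\frac1{[f]_n+\delta^{2d}}\asymp n\delta^{1-2d}=\delta^{-d(2\alpha+1)/\alpha}.$$

Thus $N=\delta^{-d(2\alpha+1)/\alpha}$ solves (4.1) up to a constant factor, and (4.2) follows from Lemma 1(a) with $q=1$. The exponent in (4.2) is strictly increasing in $\alpha$ when $d>1/2$, which gives the last assertion. ∎

**Proof of Theorem 3:**

Let $\tilde f=(|1-e^{iS\omega}|+\delta)^{2d}$ and $\widetilde M=n\int H/\tilde f$. We show that $\widetilde R=\Psi(\widetilde M)$ solves (2.3) up to constants.

Since $\tilde f$ has period $2\pi/S$, the matrix $\widetilde M$ splits over the classes of linked indices. Number one class so that $\alpha_1\le\alpha_2\le\cdots$. Let $b_j$ be the coefficient vector of the divided difference at the nodes $\ell_1,\ldots,\ell_j$. Its support is exactly $\{1,\ldots,j\}$. The function $|P_{b_j}|$ has period $2\pi/S$ and vanishes at $0$ to order exactly $j-1$.

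For $b=\sum t_jb_j$ we claim that

$$b^T\widetilde Mb\asymp\sum_jN^{(j-1)}t_j^2,\qquad b^T\Lambda(x)b\asymp\sum_jx^{2\alpha_j+1}t_j^2\quad(x\ge1). \tag{5.8}$$

The second relation holds because the change of basis is triangular and the weights increase with $j$. The upper bound in the first follows from $|P_{b_j}(\omega)|\lesssim|\omega|^{j-1}$. For the lower bound, note that as $v\to0$ the functions $v^{1-j}P_{b_j}(vu)$ converge uniformly on $1\le u\le2$ to nonzero multiples of the linearly independent functions $u^{j-1}$. Hence $\int_v^{2v}|P_b|^2d\omega\gtrsim\sum t_j^2v^{2j-1}$ for small $v$. It remains to sum over dyadic $v\ge\delta$.

For $x\le1$ the term $\Lambda(x)$ is dominated by $\widetilde M$. So (5.8) gives, on each class,

$$\widetilde R\asymp\sum_j(N^{(j-1)})^{-\gamma_j}\,b_jb_j^T. \tag{5.9}$$

Put $u=|1-e^{iS\omega}|$ and $m=j-1$. The $j$th term of (5.9) contributes at most $C(N^{(m)})^{-\gamma_*}u^{2m}$ to $\rho_{\widetilde R}$. Now $(N^{(0)})^{-\gamma_*}\asymp\delta^{2d}$ and $N^{(m)}\ge\delta^{2m}N^{(0)}$. The contribution is therefore $\lesssim\delta^{2d-2m}u^{2m}$ if $m\le d$, and $\lesssim u^{2d}$ if $m>d$. In both cases it is $\lesssim\tilde f$. On the other hand, the first term of a class containing a roughest component contributes a constant of order $\delta^{2d}$.

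Thus $f+\rho_{\widetilde R}\asymp\tilde f$. As $\delta\ge1/n$, also $[f+\rho_{\widetilde R}]_n\asymp\tilde f$. So $\mathcal T_n(\widetilde R)\asymp\widetilde R$, and $R_n\asymp\widetilde R$ by Lemma 1(a).

The $k$th diagonal entry of (5.9) is of order $\max_{j\ge k}(N^{(j-1)})^{-\gamma_j}$. Among indices of equal smoothness the last one dominates, and for it $j-1=m_j$. This proves (4.3). The oracle risk follows from Theorem 2. ∎

## APPENDIX

**Proof of Lemma 1** (a) Monotonicity of $\Psi$ is clear. Since $B\Lambda(x)\succeq\Lambda(B^{1-\gamma}x)$, we have

$$(\Lambda(x)+M/B)^{-1}\preceq B\,Q(B^{1-\gamma}x),$$

and integration gives the stated bound. Also, $J_n$ is decreasing and $J_n(BR)\succeq J_n(R)/B$. Hence $R\preceq BR'$ implies $\mathcal T_n(R)\preceq B^\gamma\mathcal T_n(R')$.

So $\mathcal T_n$ contracts, by the factor $\gamma<1$, the Thompson metric

$$d(R,R')=\log\min\{B:\ R\preceq BR',\ R'\preceq BR\},$$

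which is complete on the positive definite, block diagonal matrices. Banach's theorem gives $R_n$ and the bound $d(R,R_n)\le d(R,\mathcal T_nR)/(1-\gamma)$. For $m\asymp n$ we have $\mathcal T_m(R_n)\asymp\mathcal T_n(R_n)$, whence $R_m\asymp R_n$.

(b) We have $\int b^THb=|b|^2$ and $b^THb\le q|b|^2$. By the Cauchy–Schwarz inequality,

$$b^TJ_n(R)b\ge\frac{\big(\int\sqrt{b^THb}\,\big)^2}{\int f+\mathrm{tr}\,R}\ge\frac{|b|^2}{q\,(\int f+\mathrm{tr}\,R)}.$$

Hence $\mathcal T_n(I)\preceq Cn^{-\gamma_*}I\preceq I$ for large $n$. The iterates of $I$ then decrease to $R_n$, so $R_n\lesssim n^{-\gamma_*}I$ and $M\gtrsim nI$. With $\rho=\rho_{R_n}\lesssim[\rho]_n$, Jensen's inequality gives

$$\frac1n\mathrm{tr}(R_nM)\lesssim\int\frac{[\rho]_n}{[f]_n+[\rho]_n}\lesssim n^{-\epsilon\gamma_*}\int[f]_n^{-\epsilon}\lesssim n^{-\eta}. \tag{A.1}$$

Let $\lambda_1(x)\le\cdots\le\lambda_q(x)$ be the eigenvalues of $\Lambda(x)^{-1/2}M\Lambda(x)^{-1/2}$. Each decreases continuously and strictly from $\infty$ to $0$. Define $x_i$ by $\lambda_i(x_i)=1$. Then $\Lambda(x_1)\preceq M\preceq\Lambda(x_q)$. Since $M-\Lambda(x_1)$ is singular and $M\gtrsim nI$, we have $x_1\gtrsim n^{1-\gamma}$.

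By monotonicity of $Q$, $xQ(x)\preceq R_n$ for every $x$. This gives $\sum x_iQ(x_i)\preceq qR_n$ and $M^{-1}\preceq2Q(x_1)\preceq2R_n/x_1$. It also gives

$$x_q/2\le x_q\,\mathrm{tr}\{Q(x_q)M\}\le\mathrm{tr}(R_nM),$$

so $x_q\lesssim n^{1-\eta}$ by (A.1). Consequently $R_n\succeq Q(1)\succeq n^{-C}I$.

It remains to prove $\int_0^\infty h(x)\,dx\lesssim\sum x_ih(x_i)$, where $h(x)=c^TQ(x)c$ and $c\in\Re^q$. For $x\le x_1$ we use $Q(x)\preceq M^{-1}\preceq2Q(x_1)$. For $x\ge x_q$ we use $Q(x)\preceq\Lambda(x)^{-1}\preceq2(x_q/x)^{2\alpha_*+1}Q(x_q)$. On an interval $[x_i,x_{i+1}]$ with $x_{i+1}\le16x_i$, monotonicity suffices.

Suppose then that $x_{i+1}>16x_i$. Simultaneous diagonalization at $x_i$ gives a subspace of dimension $i$ on which

$$U:=u^T\Lambda(x_i)^{-1}u\le\min\{u^TM^{-1}u,\ 2u^TQ(x_i)u\}.$$

At $x_{i+1}$ it gives a subspace of dimension $q-i$ on which

$$W:=v^TM^{-1}v\le\min\{v^T\Lambda(x_{i+1})^{-1}v,\ 2v^TQ(x_{i+1})v\}.$$

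These subspaces meet only at zero, so we can write $c=u+v$. With $\chi=x_i/x_{i+1}<1/16$, the triangle inequality gives

$$\sqrt{U/2}\le\sqrt{h(x_i)}+\sqrt W,\qquad \sqrt{W/2}\le\sqrt{h(x_{i+1})}+\sqrt{\chi U}.$$

Hence $U\lesssim h(x_i)$ and $W\lesssim h(x_{i+1})+\chi h(x_i)$. On the interval, $h(x)\le2(x_i/x)^{2\alpha_*+1}U+2W$. The integral of this bound is $\lesssim x_ih(x_i)+x_{i+1}h(x_{i+1})$. ∎

**Proof of Lemma 2** Let $\varphi$ be the vector of a Lebesgue orthonormal basis for the functions in $\mathcal V_i$ with zero integral. It has $O(z_i)$ entries. Put $\bar\xi=N^{-1}\sum\xi_t$. On $\Omega'$,

$$\|(\Pi_i-\Pi_{-1})\xi\|_{\mathcal A}^2\le2\Big|\frac1N\sum_t\varphi(U_t)(\xi_t-\bar\xi)\Big|^2 .$$

Write $\bar\xi=E\bar\xi+\sum_tk_t(U_t)$ with centred $k_t$, and let $\xi'_t=\xi_t-\bar\xi+k_t(U_t)$. Then $\xi'_t$ is the conditional expectation of $\xi_t-\bar\xi$ given $\{U_u:u\ne t\}$. So it is additive, is free of $U_t$, and satisfies $\sum E\xi_t'^2\le\sum E\xi_t^2$. The sum above splits as

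$$\sum_t\{\varphi(U_t)-E\varphi(U_t)\}\xi'_t+\sum_t\{E\varphi(U_t)\}\xi'_t-\sum_t\varphi(U_t)k_t(U_t). \tag{A.2}$$

Consider one coordinate of the first sum, and denote its centred factors by $\psi_t(U_t)$. Let $h_{tu}(U_u)$ be the centred part of $\xi'_t$ that depends on $U_u$. For $t\ne u$, independence gives

$$E\{\psi_t\xi'_t\,\psi_u\xi'_u\}=E\{\psi_th_{ut}\}\,E\{\psi_uh_{tu}\}\lesssim Eh_{ut}^2+Eh_{tu}^2 .$$

The diagonal terms are $\lesssim E\xi_t'^2$. The first sum in (A.2) therefore has mean square $\lesssim z_i\sum E\xi_t^2$.

By Bessel's inequality $|E\varphi(U_t)|\le\varepsilon'$, so the second sum has mean square at most $\varepsilon'^2N\sum E\xi_t^2$. On $\Omega'$ the square of the third is at most $2N\sum k_t^2(U_t)$, whose mean is $2N\,\mathrm{Var}(\bar\xi)\le2\sum E\xi_t^2$. Dividing by $N^2$ proves the lemma. ∎

**Proof of Lemma 3** Select sites as in Section 2, with $\hat p=p$. Let $\mathcal F$ be generated by the labels, the acceptance indicators and all unaccepted inputs. By (S), the accepted inputs are independent and uniform given $\mathcal F$. Let $Z^{ik}$ be the matrix with columns $Z_{\nu k}$, $\nu\in\mathcal N_i$. Then

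$$Z^{ik}=\bar Z^{ik}+K_i^{-1/2}\,\Xi^{ik}\Phi^{ik},\qquad\bar Z^{ik}=E(Z^{ik}\mid\mathcal F).$$

Here $\Xi^{ik}$ has the columns $y_{ikt}$ for accepted $(a_k,t)$, and $\Phi^{ik}$ has the entries $\varphi_{a_k,\nu}(X_{a_k,t})$. Given $\mathcal F$, these entries are centred and orthonormal. Thus

$$G_0:=E(G\mid\mathcal F)=\Sigma_0+\sum_{i,k}\big\{\bar Z^{ik}(\bar Z^{ik})^T+\Xi^{ik}(\Xi^{ik})^T\big\}.$$

For fixed $a$, the acceptance indicators at times of the same parity are independent, with mean $\theta$. By (5.6) and (5.7), both the summands and the variance of

$$\sum_t(1\{(a_k,t)\text{ accepted}\}-\theta)\,y_{ikt}y_{ikt}^T,$$

taken over one parity, have norm $O(n^{-\eta})$. The matrix Bernstein inequality (Tropp (2012)) shows that this sum tends to zero in norm, in probability. Together with (5.6), (5.7) and Markov's inequality, this yields an event in $\mathcal F$ of probability at least $4/5$ on which

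$$G_0\succeq(\theta/2)I,\qquad \|\bar Z^{ik}\|_F^2+\|\Xi^{ik}\|_F^2\lesssim K_i/\beta\quad\text{for all }i,k. \tag{A.3}$$

From now on we condition on $\mathcal F$ and work on this event. Multiply $Z$ and the $y_{ikt}$ on the left, and $\Sigma_0$ on both sides, by $G_0^{-1/2}$, keeping the notation. Then $G_0=I$, the matrices $\bar Z^{ik}$ and $\Xi^{ik}$ have operator norm at most one, and the bounds (A.3) and $|y_{ikt}|^2\lesssim n^{-\eta}$ persist. It suffices to show that $G\succeq I/5$ with probability at least $4/5$.

First replace the variables $\varphi_{a,\nu}(X_{a,t})$ at accepted sites by independent standard normal variables, and call the resulting matrix $G'$. For a standard Gaussian matrix $\Gamma$ with $K$ columns, Chevet's inequality (Vershynin (2018, Section 8.7)) and the theorem of Koltchinskii and Lounici (2017) state, respectively, that

$$E\|\Xi\Gamma\bar Z^T\|\lesssim\|\Xi\|\|\bar Z\|_F+\|\Xi\|_F\|\bar Z\|,$$

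$$E\big\|\Xi(\Gamma\Gamma^T/K-I)\Xi^T\big\|\lesssim\|\Xi\|\|\Xi\|_F/\sqrt K+\|\Xi\|_F^2/K .$$

Summing over the $q^2$ pairs $(i,k)$ gives $E\|G'-I\|\lesssim\beta^{-1/2}$. For large $\beta$, therefore, $G'\succeq I/2$ with probability at least $9/10$.

To return to $G$, consider

$$\mathbf L=\begin{pmatrix}\Sigma_0&Z\\Z^T&-I\end{pmatrix},\qquad \mathbf L^{-1}=\begin{pmatrix}G^{-1}&G^{-1}Z\\Z^TG^{-1}&Z^TG^{-1}Z-I\end{pmatrix},$$

and its Gaussian version $\mathbf L'$. Both have order at most $2n$ for large $n$. If $G'\succeq I/2$, the diagonal blocks of $\mathbf L'^{-1}$ have norm at most $2$ and the others have norm at most $\sqrt2$. Then $\mathbf L'$ has no eigenvalue in $[-1/4,1/4]$.

We now use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $\mathbf L$ be a deterministic symmetric matrix plus a sum of independent, centred symmetric matrices of norm at most $\varrho$, all of order at most $2n$. Let $\mathbf L'$ be Gaussian with the same mean and covariance. Put

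$$\sigma^2=\|E(\mathbf L-E\mathbf L)^2\|,\qquad \sigma_*^2=\sup_{|u|=|v|=1}E|\langle u,(\mathbf L-E\mathbf L)v\rangle|^2 .$$

The theorem states that the expected Hausdorff distance between the spectra of $\mathbf L$ and $\mathbf L'$ is

$$\lesssim\sigma_*(\log n)^{1/2}+\varrho^{1/3}\sigma^{2/3}(\log n)^{2/3}+\varrho\log n. \tag{A.4}$$

In our case there is one summand for each accepted site. A point lies in at most one of the small cubes, and $\varphi_{a,\nu}^2\lesssim K_i$. Hence $\varrho^2\lesssim n^{-\eta}$.

Let $Z^\circ=Z-EZ$. Columns of $Z^\circ$ with different $\nu$ are uncorrelated. So $EZ^{\circ T}Z^\circ$ is block diagonal in $\nu$, with bounded traces by (A.3), while $EZ^\circ Z^{\circ T}\preceq I$. Thus $\sigma\lesssim1$.

For a unit vector $u$ and $\nu\in\mathcal N_i$, we have $\sum_kE(u^TZ^\circ_{\nu k})^2=K_i^{-1}\sum_k|(\Xi^{ik})^Tu|^2\le1/K_i$. The same lack of correlation then gives $\sigma_*^2\lesssim1/\min K_i\lesssim n^{\gamma-1}$.

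Therefore (A.4) tends to zero. For large $n$, with probability at least $4/5$, the matrix $\mathbf L$ has no eigenvalue in $[-1/5,1/5]$. In that case $\|G^{-1}\|\le\|\mathbf L^{-1}\|\le5$. Undoing the normalization, $G\succeq(\theta/10)I$ with unconditional probability at least $(4/5)^2>1/2$. ∎
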